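# Conformal Prediction for Hierarchical Data: Efficiency by Rows and Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider split conformal prediction for vectors whose components obey known linear constraints. Principato et al. (2026a) proved that, for elliptical residuals, projecting the forecasts onto these constraints makes the component-wise prediction intervals more efficient: in weighted total for a weighted least-squares projection, and in every component for the minimum-trace projection. We give one short proof of both theorems, under the original assumptions. Each interval length is distributed as a common random variable times the norm of a row of some matrix. The first theorem holds because an orthogonal projection acting on the left shortens columns, and the second because one acting on the right shortens rows. Characteristic functions, trace inequalities, the minimum-trace lemma and limits over the weights are no longer needed.

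## 1 Introduction

This note gives a simpler proof of the main results of Principato et al. (2026a), namely their Theorems 3 and 4 and their Corollary 1.

### 1.1 Motivation

Regional demands add up to the national demand, but forecasts computed separately for each of them usually do not. Forecast reconciliation repairs this by projecting the forecasts onto the subspace where the constraints hold. For a suitable norm, the projection moves the forecasts closer to the observations.

It is less clear that it shortens conformal intervals built one component at a time. Their lengths are gaps between order statistics, and sorting does not commute with projecting. Principato et al. (2026a) overcame this difficulty for elliptical residuals by going through trace minimization. Our purpose is to show that this passage can be avoided.

### 1.2 Related work

**Conformal prediction.** The procedure studied is split conformal prediction [SCP] (see Lei et al., 2018) with the signed scores of Linusson et al. (2014). Its hierarchical version, the efficiency criterion and the theorems reproved here are due to Principato et al. (2026a). So is the observation that lengths ignore the bias and are proportional in distribution to a scale parameter: our Lemma 1 is a step of their proof, obtained more directly. Principato et al. (2026b) apply the method to time-varying hierarchies. We know of no other proof of the efficiency theorems.

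**Forecast reconciliation.** That projection reduces weighted squared errors was exploited by van Erven and Cugliari (2015) and Panagiotelis et al. (2021). The minimum-trace projection is due to Wickramasuriya et al. (2019), and its optimality was reproved by Ando and Narita (2022) and by Principato et al. (2026a). Li et al. (2026) show that the minimum-trace problem separates over the bottom-level series.

Closest to our algebra is Wickramasuriya (2021, Theorem 1). That paper compares the error variances of the minimum-trace, ordinary least-squares and unreconciled forecasts through three separate matrix computations. One of them changes coordinates so that the minimum-trace projection becomes orthogonal. We use the same device, which is classical for the Gauss–Markov theorem in the form of Aitken (1935). Our inequality (6) is a version of that theorem.

**Elliptical distributions.** Identity (2) below is standard (Fang et al., 1990, Chapter 2). Embrechts et al. (2002) used this property to reduce the comparison of elliptical portfolios to a comparison of variances.

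These references are given for credit only. Our proofs invoke none of them.

### 1.3 Contributions and challenges

**Main contributions.**

- **One argument for both theorems.** They follow from the same change of coordinates, used once on the left and once on the right. This also explains why the first theorem controls only a sum, while the second controls each component.
- **No optimization step.** The one-line identity (5) replaces the minimum-trace lemma, the limit over the weights, and the separate proof of the corollary.
- **No characteristic functions.** Ellipticity enters through a single rotation.

**Technical challenges.** The weighted theorem allows biased forecasts, degenerate distributions and residuals without any moment. It therefore cannot be proved by comparing the variances of the residuals. We work instead with the matrix $M$ that defines the elliptical distribution, which is always available.

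### 1.4 Outline

Section 2 describes the procedure. Section 3 states the results and sketches the argument, and Section 4 discusses its reach. The complete proofs are in Appendices A and B. Appendix C compares them with the earlier ones.

**Notation.** We write $[m]=\{1,\dots,m\}$ and use $\overset{d}{=}$ for equality in distribution. The $i$-th row of a matrix $A$ is $A_{i\cdot}$. For a vector or a matrix, $\|\cdot\|^2$ is the sum of the squared entries. We adopt the convention $0\cdot\infty=0$.

## 2 Objectives and methodology

**Setting.** Observations $y_t\in\mathbb R^m$ are to be predicted from features $x_t$. They are *coherent*, meaning that they lie in the image $\operatorname{Im}(H)$ of a known $m\times n$ matrix $H$ whose first $n$ rows form $\mathrm{Id}_n$. In particular, $H$ is injective. For any symmetric positive definite $m\times m$ matrix $W$, the matrix $H^\top WH$ is therefore positive definite, and we may set
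$$
P_W=H(H^\top WH)^{-1}H^\top W .
$$
We call a matrix $P$ *admissible* if $PH=H$, that is, if it fixes every coherent vector. The identity, the matrices $P_W$, and all projections onto $\operatorname{Im}(H)$ are admissible.

### 2.1 Methodology: component-wise SCP with signed scores

Fix $\alpha\in(0,1)$ and an admissible $P$. A regressor $\hat\mu$ is fitted on training data by an arbitrary algorithm. A separate calibration sample is indexed by $t\in[N]$. Put
$$
r=\lfloor (N+1)\alpha/2\rfloor,\qquad\text{so that}\qquad N+1-r=\lceil (N+1)(1-\alpha/2)\rceil .
$$
For each $i\in[m]$, sort the $i$-th components of the scores $y_t-P\hat\mu(x_t)$ into $s_{(1),i}\le\dots\le s_{(N),i}$, with $s_{(0),i}=-\infty$ and $s_{(N+1),i}=+\infty$. The prediction interval at a new feature $x$ is
$$
\bigl(P\hat\mu(x)\bigr)_i+\bigl[\,s_{(r),i},\ s_{(N+1-r),i}\,\bigr].
$$
This is Algorithm 4 of Principato et al. (2026a). The case $P=\mathrm{Id}_m$ is their benchmark, Algorithm 3.

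### 2.2 Objective: efficiency

The length of the $i$-th interval does not depend on $x$. We denote it by
$$
\ell_i(P)=s_{(N+1-r),i}-s_{(r),i}.
$$
For i.i.d. data, the usual exchangeability argument gives each interval a coverage of at least $1-\alpha$, whatever $P$. The aim is thus to choose $P$ so that the quantities $\mathbb E[\ell_i(P)^2]$, or a weighted sum of them, are small.

## 3 Analysis of component-wise SCP after projection

### 3.1 Efficiency results: the assumption on the residuals

**Definition 1.** A random vector $z\in\mathbb R^k$ is *spherical* if $Oz\overset{d}{=}z$ for every orthogonal matrix $O$. A distribution on $\mathbb R^m$ is *elliptical* if it is the law of $c+Mz$, where $z$ is spherical, $c\in\mathbb R^m$ is fixed, and $M$ is a fixed $m\times k$ matrix of rank $k$.

**Assumption 1.** The residuals $\hat s_t=y_t-\hat\mu(x_t)$, $t\in[N]$, are independent and share an elliptical distribution, that of $c+Mz$.

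### 3.2 Efficiency results: one fixed vector of weights

**Theorem 1** (Principato et al., 2026a, Theorem 3). *Let $w\in(0,\infty)^m$ and $W=\operatorname{diag}(w)$. Under Assumption 1,*
$$
\mathbb E\left[\sum_{i=1}^m w_i\,\ell_i(P_W)^2\right]\le\mathbb E\left[\sum_{i=1}^m w_i\,\ell_i(\mathrm{Id}_m)^2\right].
$$

*Sketch of proof.* By rotation invariance, $\mathbb E[\ell_i(P)^2]$ is a constant times the squared norm of the $i$-th row of $PM$. A weighted sum over rows can be recomputed column by column, and $P_W$ lengthens no column in the weighted norm. Appendix A gives the details.

### 3.3 Efficiency results: all components at once, with an oracle projection

**Assumption 2.** The residuals are square integrable, and their covariance matrix $\Sigma$ is positive definite.

We write $P_\star=P_{\Sigma^{-1}}$ for the minimum-trace projection.

**Theorem 2** (Principato et al., 2026a, Theorem 4, stated there for projections). *Under Assumptions 1 and 2, every admissible $P$, and in particular every projection onto $\operatorname{Im}(H)$, satisfies*
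$$
\forall i\in[m],\qquad \mathbb E\bigl[\ell_i(P_\star)^2\bigr]\le\mathbb E\bigl[\ell_i(P)^2\bigr].
$$

The reason is that each row of $P_\star M$ is an orthogonal projection of the corresponding row of $PM$; see Appendix B. The choice $P=\mathrm{Id}_m$ gives the comparison with the benchmark.

**Corollary 1** (Principato et al., 2026a, Corollary 1). *Under Assumptions 1 and 2, $\mathbb E[\ell_i(P_\star)^2]\le\mathbb E[\ell_i(\mathrm{Id}_m)^2]$ for all $i\in[m]$.*

## 4 Discussion and future work

Intervals correspond to the rows of $PM$. A projection tuned to the weights acts orthogonally on columns, so it requires no knowledge of $M$, but it controls only a sum over the rows. A projection tuned to $M$ acts orthogonally on rows, so it controls each interval.

The proof of Theorem 2 also gives stochastic domination and extends to residuals without moments (Remark 1). Ellipticity, on the other hand, cannot simply be dropped (Appendix C.2). It would be useful to bound the loss of efficiency when the residuals are only close to elliptical.

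# Appendices

Appendix A proves Theorem 1, and Appendix B proves Theorem 2 and Corollary 1. Appendix C is commentary and is not used in the proofs.

If $r=0$, every interval equals $\mathbb R$ and all the inequalities read $\infty\le\infty$. We therefore assume $r\ge1$, so that $1\le r<N+1-r\le N$.

## A Proof of the result for fixed weights (Theorem 1)

### A.1 Background: one change of coordinates and one rotation

If $W=B^\top B$ with $B$ invertible, then
$$
\Pi=BP_WB^{-1}=(BH)\bigl((BH)^\top BH\bigr)^{-1}(BH)^\top \tag{1}
$$
is symmetric and idempotent, hence a Euclidean orthogonal projection. Thus $\|u^\top\Pi\|=\|\Pi u\|\le\|u\|$ for all $u\in\mathbb R^m$.

Let $\zeta$ be the first coordinate of $z$. Every unit vector is the first row of some orthogonal matrix, so Definition 1 gives
$$
\forall b\in\mathbb R^k,\qquad b^\top z\overset{d}{=}\|b\|\,\zeta. \tag{2}
$$
Sort $N$ independent copies of $\zeta$ into $\zeta_{(1)}\le\dots\le\zeta_{(N)}$. Put $L=\zeta_{(N+1-r)}-\zeta_{(r)}$ and $\kappa=\mathbb E[L^2]\in[0,\infty]$.

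**Lemma 1.** *Under Assumption 1, for every admissible $P$ and every $i\in[m]$,*
$$
\ell_i(P)\overset{d}{=}\|(PM)_{i\cdot}\|\,L,\qquad\text{hence}\qquad \mathbb E\bigl[\ell_i(P)^2\bigr]=\kappa\,\|(PM)_{i\cdot}\|^2. \tag{3}
$$

*Proof.* Since $Py_t=y_t$, the scores equal $P\hat s_t$. They are thus independent copies of $Pc+PMz$. By (2), their $i$-th components are independent copies of $(Pc)_i+\|(PM)_{i\cdot}\|\,\zeta$. In a difference of two order statistics, the shift cancels and the nonnegative factor comes out. ∎

### A.2 Proof of Theorem 1

Take $B=\operatorname{diag}(\sqrt{w_1},\dots,\sqrt{w_m})$. By (3), for every admissible $P$,
$$
\mathbb E\left[\sum_{i=1}^m w_i\,\ell_i(P)^2\right]=\kappa\sum_{i=1}^m w_i\|(PM)_{i\cdot}\|^2=\kappa\,\|BPM\|^2 .
$$
By (1),
$$
BP_WM=\Pi\,(BM). \tag{4}
$$
Each **column** of $BP_WM$ is therefore at most as long as the corresponding column of $BM$. Summing over the columns gives $\|BP_WM\|^2\le\|BM\|^2$, and multiplying by $\kappa\in[0,\infty]$ proves the theorem. ∎

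## B Proof of the component-wise results (Theorem 2 and Corollary 1)

By (2), we have $a^\top(\hat s_1-c)\overset{d}{=}\|M^\top a\|\,\zeta$ for all $a\in\mathbb R^m$. For $a\ne0$, the left side has a finite positive variance, so $\zeta$ has a finite variance $\sigma^2>0$. Equating variances gives $a^\top\Sigma a=\sigma^2\|M^\top a\|^2$ for all $a$, that is, $\Sigma=\sigma^2MM^\top$. In particular, $k=m$ and $M$ is invertible.

We may thus take $W=\Sigma^{-1}$ and $B=(\sigma M)^{-1}$ in (1), which gives $P_\star M=M\Pi$. An admissible $P$ satisfies $PP_\star=P_\star$, because the columns of $P_\star$ are coherent. Hence
$$
P_\star M=PP_\star M=(PM)\,\Pi. \tag{5}
$$
Each **row** of $P_\star M$ is therefore at most as long as the corresponding row of $PM$:
$$
\forall i\in[m],\qquad\|(P_\star M)_{i\cdot}\|\le\|(PM)_{i\cdot}\|. \tag{6}
$$
Together with (3), this proves Theorem 2. Corollary 1 is the case $P=\mathrm{Id}_m$. ∎

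**Remark 1.** By (6) and the first part of (3), we even have $\mathbb P(\ell_i(P_\star)>u)\le\mathbb P(\ell_i(P)>u)$ for all $u$. Moreover, Assumption 2 served only to show that $M$ is invertible and that $P_\star=P_{(MM^\top)^{-1}}$. If this formula is taken as the definition of $P_\star$, the conclusions hold whenever $M$ is invertible, for instance for multivariate Cauchy residuals: use $B=M^{-1}$.

## C Comparison with the earlier proofs: steps removed, assumption kept

### C.1 The steps removed

In the left column, numbers refer to Principato et al. (2026a).

| Published proof | Present proof |
|---|---|
| Quoted form of elliptical characteristic functions (Lemma 2), and marginal laws deduced from it (Lemma 3) | The rotation (2) |
| Covariance of a spherical vector, by diagonalization (Property 1) | The same rotation |
| Centering of the scores | Not needed |
| Trace inequality, proved with an auxiliary Gaussian vector (Lemma 5) | Identity (4) |
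| Minimum-trace lemma (Lemma 1): parametrization of all projections, four-term expansion, factorization of two matrices | Identity (5) |
| Limit $w_j\to0$ to isolate one component | Not needed |
| Corollary obtained by chaining both theorems and taking a second limit | The case $P=\mathrm{Id}_m$ |

One could shorten the published proof by quoting the Gauss–Markov theorem in place of the minimum-trace lemma. That would move one step into a citation and leave the first four rows of the table in place. Here the corresponding inequality (6) is proved in one line, from the same formula (1) that yields Theorem 1.

### C.2 Why some assumption on the distribution must be kept

Let $H$ have rows $(1,0)$, $(0,1)$ and $(1,1)$, and let $w=(1,1,1)^\top$ and $\alpha=0.1$. Let the residuals be i.i.d. with independent coordinates, each equal to $1$ or $-1$ with probability $0.025$ apiece, and to $0$ otherwise. Then $\Sigma=0.05\,\mathrm{Id}_3$ and
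$$
P_W=P_\star=\mathrm{Id}_3-\tfrac13vv^\top,\qquad v=(1,1,-1)^\top .
$$
All entries of this matrix are at least $1/3$ in absolute value. Consider the event that exactly one coordinate of $\hat s_t$ is nonzero. It shows that each component of $P_\star\hat s_t$ is at least $1/3$ with probability at least $3\cdot0.025\cdot0.95^2>0.067$. By symmetry, the same bound holds for being at most $-1/3$.

As $N\to\infty$, we have $r/N\to0.05$, which lies strictly between $0.025$ and $0.067$. By the law of large numbers, $\ell_i(\mathrm{Id}_3)=0$ and $\ell_i(P_\star)\ge2/3$ with probability tending to one. Since $\ell_i(\mathrm{Id}_3)\le2$, it follows that for each $i$,
$$
\mathbb E\bigl[\ell_i(\mathrm{Id}_3)^2\bigr]\to0\qquad\text{and}\qquad\liminf_{N\to\infty}\mathbb E\bigl[\ell_i(P_\star)^2\bigr]\ge\tfrac49 .
$$
The inequalities of Theorem 1 and Corollary 1 thus fail for large $N$, although the residuals are i.i.d., bounded and symmetric.
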